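\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RME}{\mathsf{RobustMean}}
\newcommand{\Filter}{\mathsf{Filter}}
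\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}

\title{Short Proofs for Robust Second-Order Nonconvex Optimization\\ and Low Rank Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Cheng, Diakonikolas, Diakonikolas, Ge, and Wright proved that $\widetilde O(D^2/\eps)$ samples, an $\eps$-fraction of them adversarial, suffice to compute an approximate second-order stationary point of a stochastic objective on $\R^D$ with dimension-independent error. They used this result to solve outlier-robust low rank matrix sensing.

We give short, self-contained proofs of both theorems. For the first, we replace the stability theory of robust mean estimation by a single second-moment inequality. This inequality follows from a greedy selection argument and is preserved when the data move slightly. For the second, we reweight the data once and minimize one convex function. A single argument covers all noise levels. It gives error $O(\sigma\sqrt\eps)$ from $\widetilde O(d^2/\eps)$ samples whenever $\eps$ is below an absolute constant, regardless of the rank and the condition number.
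\end{abstract}

\section{Introduction}

Many nonconvex learning problems can be solved by finding a point at which the gradient is small and the Hessian is nearly positive semidefinite. We consider this task for an objective $\bar f(x)=\E_{A\sim\G}f(x,A)$ on $\R^D$, when the samples from $\G$ have been tampered with.

\begin{definition}[Strong Contamination Model]
A sample of size $n$ is \emph{$\eps$-corrupted} if it is obtained from $n$ independent draws from $\G$ by an adversary who sees all of them and overwrites at most $\eps n$. The random choices of the algorithm are made afterwards.
\end{definition}

First-order stationary points can be found in this model by feeding robust estimates of the gradient to a descent method~\cite{PSBR20,DKK19}. Li, Cheng, Diakonikolas, Diakonikolas, Ge, and Wright~\cite{LCD23} obtained second-order guarantees with dimension-independent error by estimating the Hessian as well.

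Their proof rests on the stability theorem of Diakonikolas, Kane, and Pensia~\cite{DKP20}. That theorem is proved with minimax duality, Talagrand's inequality for truncated empirical processes, symmetrization and contraction, a matrix Bernstein inequality, and a rounding step. Hopkins, Li, and Zhang~\cite{HLZ20} give a related treatment through a duality theorem, and a recent proof by Oliveira, Rico, and Thompson~\cite{ORT26} uses counting and truncation processes. The argument of~\cite{LCD23} makes stability uniform over the domain and then invokes the optimization analysis of Li and Wright~\cite{LW23}. The application to matrix sensing needs, in addition, covariance bounds for sample Hessians, an invariant region, the strict saddle property, a local contraction argument, and a second algorithm for large noise. This raises the following question:

\begin{quote}\em
Can these theorems be proved from first principles in a few pages?
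\end{quote}

We show that they can. Our only imported results are the textbook facts listed in Section~\ref{sec:prelim}.

\subsection{Our Results and Contributions}

\begin{definition}[Approximate SOSPs]
We call $x$ an \emph{$(\eps_g,\eps_H)$-approximate second-order stationary point (SOSP)} of $\bar f$ when $\norm{\nabla\bar f(x)}\le\eps_g$ and $\nabla^2\bar f(x)\succeq-\eps_HI$.
\end{definition}

The input consists of the functions $f_i=f(\cdot,\widetilde A_i)$ for an $\eps$-corrupted sample $\widetilde A_1,\dots,\widetilde A_n$. As in~\cite{LCD23}, the derivatives of $\bar f$ are taken to be the expectations of those of $f$.

\begin{assumption}\label{ass}
On a region $\B\subset\R^D$ of diameter at most $\gamma$:
\begin{enumerate}[(i)]
\item $f(x,A)\ge f^*$ almost surely, for each $x\in\B$.
\item With probability at least $1-\eps/14$, the function $f(\cdot,A)$ has $L_g$-Lipschitz gradient and $L_H$-Lipschitz Hessian (in operator norm) on $\B$.
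\item $\Cov(\nabla f(x,A))\preceq\sigma_g^2I$ and $\Cov(\vect\nabla^2f(x,A))\preceq\sigma_H^2I$ for each $x\in\B$, where $\sigma_g,\sigma_H>0$.
\end{enumerate}
\end{assumption}

This is the assumption of~\cite{LCD23} without its bounds on the norms of the sample derivatives, which we do not need. In (ii) we have quantified their phrase ``with high probability.'' The failure probability in their application is $e^{-1/\eps}$, which meets our bound. Any failure probability $O(\eps)$ can be accommodated by enlarging $\eps$ by a constant factor.

The first result is their general theorem~\cite[Theorems 1.5 and 3.1]{LCD23}. Theorem~\ref{thm:general} gives the precise statement.

\begin{theorem}[Finding an Outlier-Robust SOSP, informal]\label{thm:intro}
Under Assumption~\ref{ass}, a polynomial-time algorithm started at any $x_0\in\B$ uses $\widetilde O(D^2/\eps)$ corrupted samples and, with high probability, returns an $(O(\sigma_g\sqrt\eps),O(\sigma_H\sqrt\eps))$-approximate SOSP of $\bar f$ unless it leaves $\B$.
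\end{theorem}

The iteration is the one used in~\cite{LCD23}. We change only the mean estimation subroutine, which that paper treats as interchangeable.

\begin{definition}[Outlier-Robust Matrix Sensing]
Let $M^*\in\R^{d\times d}$ have rank at most $r$. A clean sample is a pair $(A,y)$ with $y=\ip{A}{M^*}+\zeta$, where the entries of $A$ are $\mathcal N(0,1)$, the noise $\zeta$ is $\mathcal N(0,\sigma^2)$, and all of these variables are independent. The task is to estimate $M^*$ from an $\eps$-corrupted sample, in which both $A$ and $y$ may be altered.
\end{definition}

\begin{theorem}[Outlier-Robust Matrix Sensing]\label{thm:sensing}
Let $0<\eps\le1/2000$, $0<\xi<1$, and $\sigma\ge0$. Suppose that
\[
n\ge C\,\frac{d^2\log(1/\eps)+\log(1/\xi)}{\eps}
\]
for a sufficiently large absolute constant $C$. Given $\eps$, $r$, a bound $\Gamma\ge\opnorm{M^*}$, and a target $\iota>0$, Algorithm~\ref{alg:sensing} runs in time $\mathrm{poly}(n,\log(2+\Gamma/\iota))$ and returns a matrix $\widehat M$ of rank at most $r$. With probability at least $1-\xi$,
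\[
\fnorm{\widehat M-M^*}\le\max\{88\,\sigma\sqrt\eps,\ \iota\}.
\]
\end{theorem}

This contains all three cases of~\cite[Theorem 1.7]{LCD23}. There $M^*$ is positive semidefinite with least nonzero singular value $\sigma_r^\star$, and $\kappa=\Gamma/\sigma_r^\star\ge36$. That theorem requires $\eps=O(\kappa^{-3}r^{-3})$ and $\widetilde O(d^2r^2/\eps)$ samples. Its error is $O(\sigma\sqrt\eps)$ for $\sigma\ge r\Gamma$, is $O(\kappa\sigma\sqrt\eps)$ for $0<\sigma\le r\Gamma$, and is arbitrarily small for $\sigma=0$. Our sensing algorithm differs from theirs, so we do not recover their intermediate statements about descent on the factorization $M=UU^\top$. We also do not treat their Statistical Query lower bound.

\subsection{Our Techniques}

\paragraph{Outlier-robust nonconvex optimization.}
We keep the outline of~\cite{LCD23}: estimate both derivatives at every point by means of a net, and run an inexact second-order method. The simplification lies in the estimation step. After averaging the data in blocks of size about $1/\eps$, we need only one property of the $m$ block means $Z_j$:
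\begin{equation}\label{eq:idea}
\sum_{j\in G}(Z_j-\mu)(Z_j-\mu)^\top\preceq O(m\sigma^2\eps)\,I
\qquad\text{for some $G$ with $|G|\ge 5m/6$.}
\end{equation}
Here $\mu$ is the mean being estimated and $\sigma^2I$ bounds the covariance. We build $G$ by examining the blocks in order. Markov's inequality shows that each block is accepted with conditional probability at least $0.99$, so exponential confidence comes from counting rejections. No empirical process is needed.

Property~\eqref{eq:idea} survives moving each sample by $\sigma\sqrt\eps$. Hence the data at an arbitrary point are an admissible corruption of the data at a nearby net point, and uniformity costs only a union bound. The running time follows from one application of Azuma's inequality.

Most of the tools have earlier sources. The selection rule uses the upper barrier of Batson, Spielman, and Srivastava~\cite{BSS12}, which Srivastava and Vershynin~\cite{SV13} applied to random samples. Because we may discard samples, we can use a fixed barrier shift and assume only second moments. Blocking before filtering is from~\cite{DKP20,HLZ20}. The filter goes back to~\cite{DKK16}, and stopping it at a weight budget is from~\cite{DKP20}. Small displacements combined with outliers are studied in~\cite{NGS24,PP24}. For convex objectives, Gao, Lowy, Zhou, and Wright~\cite{GLZW24} handle sample reuse in another way, by querying only at grid points. The iteration and its one-step estimates are those of~\cite{LW23}, whose high-probability analysis we shorten by not counting the two kinds of steps separately. Our contribution is the elementary route to Proposition~\ref{prop:rme} and the short proof that results.

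\paragraph{Low rank matrix sensing.}
With $d^2$ samples available, the problem can be treated as linear regression in $\R^{d^2}$. Reweighting the covariates before minimizing a robust loss is due to Pensia, Jog, and Loh~\cite{PJL20}. Sasai and Fujisawa~\cite{SF21} use an uncentered reweighting and a Cauchy--Schwarz bound like ours. These are the closest earlier works, and we claim no new rate for regression. They obtain error that vanishes with $\eps$ from a tuned Huber loss or from postprocessing. The bound in~\cite{PJL20} for the absolute loss alone is of the order of the noise.

We observe that the absolute loss suffices here and has a very short analysis. After reweighting, the adversary's entire effect is to add an $O(\sqrt\eps)$-Lipschitz function to the clean loss. The clean loss has an explicit expectation, and it grows faster than this perturbation outside a ball of radius $O(\sigma\sqrt\eps)$.

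\subsection{Roadmap}
Section~\ref{sec:prelim} states the tools. Section~\ref{sec:general} proves the general theorem, and Section~\ref{sec:sensing} proves Theorem~\ref{thm:sensing}. Appendix~\ref{app} proves all tools that are not textbook facts.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. The Euclidean, operator, and Frobenius norms are $\norm\cdot$, $\opnorm\cdot$, and $\fnorm\cdot$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\xi\in(0,1)$ is a failure probability. As in~\cite{LCD23}, algorithms use real arithmetic and may compute eigenvectors. We often use Cauchy--Schwarz in the following form: for weights $u_i\ge0$,
\begin{equation}\label{eq:cs}
\sum_iu_iz_iz_i^\top\preceq sI
\quad\Longrightarrow\quad
\sum_iu_i|\ip{z_i}{v}|\le\Big(s\sum_iu_i\Big)^{1/2}\norm v .
\end{equation}

\begin{fact}[Standard Tools; see \cite{Ver18} for (b)--(e) and \cite{Bub15} for (f)]\label{fact}\leavevmode
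\begin{enumerate}[(a)]
\item (Azuma) A sum of $T$ martingale differences, each at most $b$ in absolute value, is at least $a>0$ with probability at most $e^{-a^2/(2Tb^2)}$.
\item (Chernoff) A binomial variable of mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.
\item Any subset of a ball of radius $R$ in $\R^k$ contains a $\tau$-net of itself with at most $(1+2R/\tau)^k$ points.
\item If $|W|$ is bounded by the absolute value of an $\mathcal N(0,\rho^2)$ variable, then the average of $n$ independent copies of $W$ is within $t\rho$ of $\E W$, except with probability $2e^{-cnt^2}$.
\item If $a_1,\dots,a_n\sim\mathcal N(0,I_k)$ are independent and $n\ge4k$, then $\sum_ia_ia_i^\top\preceq4nI$, except with probability $2e^{-cn}$.
\item The ellipsoid method minimizes a convex $L$-Lipschitz function over a ball of radius $R$ in $\R^k$ to additive error $\delta$, using $\mathrm{poly}(k,\log(2+LR/\delta))$ operations and evaluations of the function and a subgradient.
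\end{enumerate}
\end{fact}

\paragraph{A Randomized Algorithm with Inexact Gradients and Hessians.}
A function $F$ with $L_g$-Lipschitz gradient and $L_H$-Lipschitz Hessian on $\B$ satisfies Taylor's bounds on every segment $[x,x+h]\subset\B$:
\begin{equation}\label{eq:taylor}
F(x+h)-F(x)-\ip{\nabla F(x)}{h}\le
\min\Big\{\frac{L_g}2\norm h^2,\ \frac12h^\top\nabla^2F(x)h+\frac{L_H}6\norm h^3\Big\}.
\end{equation}
Accordingly, we say that a run \emph{stays in $\B$} if the segments between its consecutive iterates do. For convex $\B$, this just means that the iterates lie in $\B$.

\begin{algo}[\cite{LW23}]\label{alg:descent}
Given $x_0$, thresholds $\alpha,\beta>0$, and oracles $\widetilde g,\widetilde H$, repeat for $t=0,1,\dots$:
\begin{enumerate}
\item If $\norm{\widetilde g(x_t)}>\alpha$, set $x_{t+1}=x_t-\widetilde g(x_t)/L_g$.
\item Otherwise, if the least eigenvalue of $\widetilde H(x_t)$ is below $-\beta$, set $x_{t+1}=x_t+s_t(2\beta/L_H)p_t$. Here $p_t$ is a corresponding unit eigenvector and $s_t$ is a fresh uniform sign.
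\item Otherwise, return $x_t$.
\end{enumerate}
\end{algo}

\begin{proposition}[Number of Steps]\label{prop:descent}
Let $F\ge f^*$ satisfy~\eqref{eq:taylor} on $\B$, and let $x_0\in\B$. Suppose that the oracles are deterministic and that $\norm{\widetilde g-\nabla F}\le\alpha/6$ and $\opnorm{\widetilde H-\nabla^2F}\le\beta/6$ throughout $\B$. Put
\[
\Delta=\min\Big\{\frac{\alpha^2}{3L_g},\frac{\beta^3}{3L_H^2}\Big\},
\qquad
T=\Big\lceil\frac{2(F(x_0)-f^*)}{\Delta}+72\Big(\frac{\alpha\beta}{L_H\Delta}\Big)^2\log\frac1\xi\Big\rceil .
\]
The probability that Algorithm~\ref{alg:descent} makes $T$ steps while staying in $\B$ is at most $\xi$.
\end{proposition}

\paragraph{Robust Mean Estimation.}
Both theorems use the same deterministic reweighting procedure.

\begin{lemma}[Filter]\label{lem:filter}
Given $z_1,\dots,z_N\in\R^k$ and $0<\eta<1/2$, a polynomial-time procedure $\Filter(z,\eta)$ returns $w\in[0,1]^N$ with $\sum_i(1-w_i)\le2\eta N$ and the following property. If $G\subset[N]$ omits at most $\eta N$ indices and $\sum_{i\in G}z_iz_i^\top\preceq sI$, then $\sum_iw_iz_iz_i^\top\preceq2sI$.
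\end{lemma}

To estimate a mean we apply the filter to pairwise differences, so that no center has to be tracked.

\begin{algo}[$\RME(Y_1,\dots,Y_n;\eps)$]\label{alg:rme}\leavevmode
\begin{enumerate}
\item Put $b=\lfloor1/(7\eps)\rfloor$ and $m=\lfloor n/b\rfloor$. Let $Z_1,\dots,Z_m$ be the averages of $m$ consecutive blocks of $b$ inputs.
\item Apply $\Filter$ with $\eta=1/3$ to the $m^2$ vectors $Z_i-Z_j$, obtaining weights $w_{ij}$.
\item Return the average of the $Z_i$ over $S=\{i:\sum_jw_{ij}\ge m/4\}$.
\end{enumerate}
\end{algo}

\begin{proposition}[Robust Mean Estimation]\label{prop:rme}
Let $0<\eps\le1/7$ and $\sigma>0$. Let $X_1,\dots,X_n\in\R^k$ be i.i.d.\ with mean $\mu$ and covariance at most $\sigma^2I$, where $n\ge C(k+\log(1/\xi))/\eps$. With probability at least $1-\xi$,
\[
\norm{\RME(Y_1,\dots,Y_n;\eps)-\mu}\le C\sigma\sqrt\eps
\]
simultaneously for all inputs such that $\norm{Y_i-X_i}\le\sigma\sqrt\eps$ for all but at most $\eps n$ indices.
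\end{proposition}

\section{General Robust Nonconvex Optimization}\label{sec:general}

We run Algorithm~\ref{alg:descent} with $\alpha=\eps_g/2$, $\beta=\eps_H/2$, and
\[
\widetilde g(x)=\RME\big((\nabla f_i(x))_{i\le n};\,8\eps/7\big),
\qquad
\widetilde H(x)=\RME\big((\nabla^2f_i(x))_{i\le n};\,8\eps/7\big).
\]
Hessians are treated as vectors in $\R^{D^2}$. If necessary we symmetrize $\widetilde H$, which does not increase its error. The range $\eps\le1/8$ below covers that of~\cite{LCD23}, whose estimator is called with the parameter $4\eps<1/2$.

\begin{theorem}\label{thm:general}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps\le1/8$, let Assumption~\ref{ass} hold, and let $x_0\in\B$. Suppose that $\sigma_g\sqrt\eps\le c\eps_g$, that $\sigma_H\sqrt\eps\le c\eps_H$, and that
\[
n\ge C\,\frac{D^2+D\log(1+2\gamma/\tau)+\log(1/\xi)}{\eps},
\qquad\text{where }\ \tau=\sqrt\eps\,\min\Big\{\frac{\sigma_g}{L_g},\frac{\sigma_H}{\sqrt D\,L_H}\Big\}.
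\]
With probability at least $1-\xi$, the run either leaves $\B$ or returns an $(\eps_g,\eps_H)$-approximate SOSP of $\bar f$ within
\[
O\Big(1+\frac{\bar f(x_0)-f^*}{\Delta}+\Big(\frac{\eps_g\eps_H}{L_H\Delta}\Big)^2\log\frac2\xi\Big)
\]
iterations, where $\Delta=\min\{\eps_g^2/(12L_g),\,\eps_H^3/(24L_H^2)\}$. Each iteration takes time $\mathrm{poly}(n)$.
\end{theorem}

Theorem~\ref{thm:intro} is the case $\eps_g=\sigma_g\sqrt\eps/c$ and $\eps_H=\sigma_H\sqrt\eps/c$.

\begin{proof}
Let $\cE$ be the set of parameters $A$ for which the Lipschitz conditions in (ii) hold. Write $F,\nabla F,\nabla^2F$ for the expectations of $f,\nabla f,\nabla^2f$ conditional on $A\in\cE$. The Lipschitz bounds, the inequalities~\eqref{eq:taylor}, and the lower bound $f^*$ are preserved by averaging, so they hold for $F$. Also $F(x_0)-f^*\le2(\bar f(x_0)-f^*)$ by (i). For a random vector $X$ of covariance at most $\sigma^2I$, Cauchy--Schwarz in each direction gives
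\begin{equation}\label{eq:cond}
\norm{\E[X\mid\cE]-\E X}
=\frac{\norm{\E[(X-\E X)\mathbf 1_{\cE^c}]}}{\Prob(\cE)}
\le\frac{\sigma\sqrt{\Prob(\cE^c)}}{\Prob(\cE)}\le\sigma\sqrt\eps .
\end{equation}

Fix a $\tau$-net $N\subset\B$ with $|N|\le(1+2\gamma/\tau)^D$. At each point of $N$, apply Proposition~\ref{prop:rme} to the clean gradients and to the clean Hessians, with parameter $8\eps/7$ and failure probability $\xi/(8|N|)$. By Fact~\ref{fact}(b), at most $\eps n/7$ of the clean samples $A_i$ lie outside $\cE$, except with probability $e^{-\eps n/42}\le\xi/4$. All of these events hold together with probability at least $1-\xi/2$. Fix such a clean sample and any corruption of it.

Let $x\in\B$, and choose $x'\in N$ within distance $\tau$ of $x$. For every uncorrupted $i$ with $A_i\in\cE$, and hence for all but $8\eps n/7$ indices,
\[
\norm{\nabla f_i(x)-\nabla f(x',A_i)}\le\sigma_g\sqrt\eps,
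\qquad
\fnorm{\nabla^2f_i(x)-\nabla^2f(x',A_i)}\le\sigma_H\sqrt\eps .
\]
So the observed derivatives at $x$ are admissible inputs for Proposition~\ref{prop:rme} at $x'$. In particular, $\norm{\widetilde g(x)-\nabla\bar f(x')}\le C\sigma_g\sqrt\eps$. By~\eqref{eq:cond} and the Lipschitz bound, consecutive terms of the list
\[
\nabla\bar f(x'),\quad\nabla F(x'),\quad\nabla F(x),\quad\nabla\bar f(x)
\]
differ by at most $\sigma_g\sqrt\eps$. The same reasoning applies to the Hessians in Frobenius norm. If $c$ is small enough, then throughout $\B$ the oracle $\widetilde g$ is within $\alpha/6$ of both $\nabla F$ and $\nabla\bar f$, and $\widetilde H$ is within $\beta/6$ of both $\nabla^2F$ and $\nabla^2\bar f$.

Proposition~\ref{prop:descent}, applied to $F$ with failure probability $\xi/2$, now bounds the number of iterations. By the stopping rule, a returned point $x\in\B$ satisfies $\norm{\nabla\bar f(x)}\le7\alpha/6\le\eps_g$ and $\nabla^2\bar f(x)\succeq-(7\beta/6)I\succeq-\eps_HI$.
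\end{proof}

\subsection{Low Rank Matrix Sensing Problems}\label{sec:sensing}

This section uses only Lemma~\ref{lem:filter}, inequality~\eqref{eq:cs}, and Fact~\ref{fact}. Identify matrices with vectors in $\R^k$, where $k=d^2$. Write $(a_i,y_i)$ for the clean samples and $(\widetilde a_i,\widetilde y_i)$ for the observed ones.

\begin{algo}[Matrix Sensing]\label{alg:sensing}\leavevmode
\begin{enumerate}
\item Compute $w=\Filter(\widetilde a,\eps)$.
\item Find a matrix $\widetilde M$ that minimizes
\[
\Phi(M)=\frac1n\sum_{i=1}^nw_i\,|\widetilde y_i-\ip{\widetilde a_i}{M}|
\]
over the ball $\fnorm M\le\sqrt r\,\Gamma$, up to additive error $\iota\sqrt\eps/2$.
\item Return a best approximation $\widehat M$ to $\widetilde M$ of rank at most $r$, by truncating the singular value decomposition.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
Let $\Phi_0(M)=\frac1n\sum_i|y_i-\ip{a_i}{M}|$ be the clean loss.

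\emph{The corruption is a Lipschitz perturbation.}
By Fact~\ref{fact}(e), we have $\sum_ia_ia_i^\top\preceq4nI$ with probability at least $1-\xi/2$. On this event $\Phi_0$ is $2$-Lipschitz by~\eqref{eq:cs}. Lemma~\ref{lem:filter}, with $G$ the set of uncorrupted indices, gives
\[
\sum_i(1-w_i)\le2\eps n,\qquad\sum_iw_i\widetilde a_i\widetilde a_i^\top\preceq8nI .
\]
Put $u_i=1-w_i$ for $i\in G$ and $u_i=1$ otherwise, so that $\sum_iu_i\le3\eps n$. Then
\[
\Phi(M)-\Phi_0(M)=\frac1n\sum_{i\notin G}w_i|\widetilde y_i-\ip{\widetilde a_i}{M}|-\frac1n\sum_iu_i|y_i-\ip{a_i}{M}| .
\]
By~\eqref{eq:cs}, this function is Lipschitz with constant $\sqrt{8\eps}+\sqrt{12\eps}\le7\sqrt\eps$.

\emph{The clean loss grows faster.}
Consider the convex function
\[
\psi(h)=\Phi_0(M^*+h)-\Phi_0(M^*)=\frac1n\sum_i\big(|\zeta_i-\ip{a_i}{h}|-|\zeta_i|\big).
\]
If $\sigma>0$, let $\rho=44\sigma\sqrt\eps$, which is at most $\sigma$. If $\sigma=0$, let $\rho=1$. For fixed $h$ of norm $\rho$, the variable $\zeta_i-\ip{a_i}{h}$ is $\mathcal N(0,\sigma^2+\rho^2)$. Therefore
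\[
\E\psi(h)=\sqrt{\frac2\pi}\,\Big(\sqrt{\sigma^2+\rho^2}-\sigma\Big)
\ge\frac{\rho^2}{4\max\{\sigma,\rho\}}\ge11\sqrt\eps\,\rho .
\]
The $i$th summand is at most $|\ip{a_i}{h}|$ in absolute value. So Fact~\ref{fact}(d) gives $\psi(h)\ge10\sqrt\eps\rho$, except with probability $2e^{-c\eps n}$. By our choice of $n$, with probability at least $1-\xi/2$ this holds throughout a $\sqrt\eps\rho$-net of the sphere $\norm h=\rho$ with at most $(1+2/\sqrt\eps)^k$ points.

Suppose that both events occur. Since $\psi$ is $2$-Lipschitz, $\psi\ge8\sqrt\eps\rho$ on the whole sphere. Convexity and $\psi(0)=0$ then give $\psi(h)\ge8\sqrt\eps\norm h$ for $\norm h\ge\rho$. When $\sigma=0$, the function $\psi$ is positively homogeneous, so this bound holds for every $h$.

\emph{Conclusion.}
Combining the two estimates, we obtain
\[
\Phi(M^*+h)-\Phi(M^*)\ge\sqrt\eps\,\norm h\qquad\text{whenever }\norm h\ge44\sigma\sqrt\eps .
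\]
The matrix $M^*$ is feasible in step 2, so $\Phi(\widetilde M)\le\Phi(M^*)+\iota\sqrt\eps/2$. Hence $\fnorm{\widetilde M-M^*}\le\max\{44\sigma\sqrt\eps,\iota/2\}$. Since $M^*$ has rank at most $r$, we have $\fnorm{\widehat M-\widetilde M}\le\fnorm{M^*-\widetilde M}$, and step 3 at most doubles the error. Finally, $\Phi$ is convex and $3$-Lipschitz, so Fact~\ref{fact}(f) gives the running time.
\end{proof}

The proof also applies to an exact unconstrained minimizer of $\Phi$, which is the solution of a linear program. This version does not need $\Gamma$, and for $\sigma=0$ it returns $M^*$ itself.

\appendix

\section{Technical Preliminaries---Omitted Proofs}\label{app}

\subsection{The Optimization Algorithm with Inexact Gradients and Hessians}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Consider a step that stays in $\B$. In a gradient step, $g=\widetilde g(x_t)$ has norm above $\alpha$, so $\ip{\nabla F(x_t)}{g}\ge\frac56\norm g^2$. By~\eqref{eq:taylor}, $F$ decreases by at least $(\frac56-\frac12)\norm g^2/L_g\ge\Delta$.

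In a curvature step, $p_t^\top\nabla^2F(x_t)p_t\le-5\beta/6$. With $\ell=2\beta/L_H$ and $d_t=\ell\ip{\nabla F(x_t)}{p_t}$, inequality~\eqref{eq:taylor} gives
\[
F(x_{t+1})-F(x_t)\le s_td_t-\frac5{12}\beta\ell^2+\frac{L_H}6\ell^3
=s_td_t-\frac{\beta^3}{3L_H^2}\le s_td_t-\Delta .
\]
Here $|d_t|\le7\alpha\ell/6\le3\alpha\beta/L_H$.

Define $d_t$ by this formula whenever a curvature step starts from a point of $\B$, and set $d_t=0$ at all other times, including after termination. Then $d_t$ is determined before $s_t$ is drawn, so the $s_td_t$ are martingale differences. If the run makes $T$ steps in $\B$, summing the one-step bounds yields
\[
\sum_{t<T}s_td_t\ge T\Delta-(F(x_0)-f^*)\ge T\Delta/2 .
\]
By Fact~\ref{fact}(a), this has probability at most $\exp\big(-T\Delta^2L_H^2/(72\alpha^2\beta^2)\big)\le\xi$.
\end{proof}

\subsection{Robust Mean Estimation}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
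Start with all $w_i=1$. In each round, let $\lambda$ be the top eigenvalue of $\sum_iw_iz_iz_i^\top$, with unit eigenvector $v$. Put $q_i=\ip{z_i}{v}^2$, so that $\sum_iw_iq_i=\lambda$. Stop if $\lambda=0$. Otherwise propose the update
\[
w_i\leftarrow w_i-\frac{w_iq_i}{\max\{q_j:w_j>0\}} .
\]
If it would make $\sum_i(1-w_i)$ exceed $2\eta N$, refuse it and stop. Each update sets a positive weight to zero, so there are at most $N$ updates.

Suppose that the final $\lambda$ exceeds $2s$. Then the last proposal was refused. Since weights only decrease, $\lambda>2s$ in every round, while $\sum_{i\in G}w_iq_i\le s$. Thus every proposal takes less weight from $G$ than from its complement. The complement has at most $\eta N$ weight to lose. So the total loss, including the last proposal, is at most $2\eta N$, which contradicts the refusal.
\end{proof}

The next lemma is the only probabilistic step in the analysis of the estimator. Its selection rule belongs to the analysis and is never executed.

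\begin{lemma}[Greedy Selection]\label{lem:select}
Let $z_1,\dots,z_m\in\R^k$ be independent, with $\E z_jz_j^\top\preceq I$. With probability at least $1-e^{-m/20000}$, some $G\subset[m]$ omits at most $m/50$ indices and satisfies
\[
\sum_{j\in G}z_jz_j^\top\preceq400(k+m)I .
\]
\end{lemma}

\begin{proof}
We decide membership in $G$ in order, maintaining
\[
Q_j:=400(k+j)I-\sum_{i\in G,\ i\le j}z_iz_i^\top\succ0,
\qquad\tr Q_j^{-1}\le\frac1{400}.
\]
Both conditions hold for $j=0$. At step $j$, let $R=(Q_{j-1}+400I)^{-1}$. For $t>0$ we have $\frac1{t+400}+\frac{400}{(t+400)^2}\le\frac1t$. Summing over the eigenvalues of $Q_{j-1}$ gives
\[
\tr R+400\tr R^2\le\frac1{400}.
\]
Accept $j$ if
\[
z_j^\top Rz_j\le\frac12\qquad\text{and}\qquad z_j^\top R^2z_j\le200\tr R^2 .
\]
If $j$ is rejected, then $Q_j^{-1}=R$ and both conditions persist. If $j$ is accepted, then $Q_j=R^{-1}-z_jz_j^\top\succ0$, and the Sherman--Morrison formula gives
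\[
\tr Q_j^{-1}=\tr R+\frac{z_j^\top R^2z_j}{1-z_j^\top Rz_j}\le\tr R+400\tr R^2\le\frac1{400}.
\]
At the end, $Q_m\succ0$ gives the required matrix inequality.

The matrix $R$ depends only on $z_1,\dots,z_{j-1}$. Given these vectors, Markov's inequality bounds the probability of rejecting $j$ by $2\tr R+1/200\le1/100$. Apply Fact~\ref{fact}(a) to the rejection indicators minus their conditional means. It shows that more than $m/50$ rejections occur with probability at most $e^{-m/20000}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rme}]
For large $C$ we have $m\ge\max\{k,\,38,\,20000\log(1/\xi)\}$. The block averages of the clean vectors $X_i$ are independent, with mean $\mu$ and covariance at most $(\sigma^2/b)I\preceq14\sigma^2\eps I$. Apply Lemma~\ref{lem:select} to them after centering and scaling. Its conclusion holds with probability at least $1-\xi$, and the rest of the proof is deterministic.

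Take any admissible input $Y$. Remove from $G$ the blocks that contain an index with $\norm{Y_i-X_i}>\sigma\sqrt\eps$. There are at most $\eps n\le(m+1)/7$ such blocks, so $G$ now omits at most $m/50+(m+1)/7\le m/6$ indices. For $j\in G$, the observed average $Z_j$ is within $\sigma\sqrt\eps$ of the clean one. For a unit vector $v$, put $u_j=\ip{Z_j-\mu}{v}$. The triangle inequality in $\ell_2$ gives~\eqref{eq:idea} in the form
\[
\sum_{j\in G}u_j^2\le ms^2,\qquad s:=\big(\sqrt{800\cdot14}+1\big)\sigma\sqrt\eps .
\]

The set $G\times G$ omits at most $m^2/3$ pairs. For every unit $v$, it satisfies
\[
\sum_{i,j\in G}(u_i-u_j)^2\le2|G|\sum_{j\in G}u_j^2\le2m^2s^2 .
\]
Lemma~\ref{lem:filter} therefore gives
\[
\sum_{i,j}w_{ij}\ge\frac{m^2}3,\qquad\sum_{i,j}w_{ij}(u_i-u_j)^2\le4m^2s^2 .
\]
The first inequality implies $m^2/3\le m|S|+m^2/4$, so $|S|\ge m/12$. Each $i\in S$ has $\sum_{j\in G}w_{ij}\ge m/4-m/6=m/12$. By the triangle inequality and Cauchy--Schwarz,
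\[
\frac m{12}\sum_{i\in S}|u_i|
\le\sum_{i\in[m]}\sum_{j\in G}w_{ij}\big(|u_i-u_j|+|u_j|\big)
\le2m^2s+m^2s .
\]
Hence the average of $|u_i|$ over $S$ is at most $432s$. Since $v$ was arbitrary, the output is within $432s=O(\sigma\sqrt\eps)$ of $\mu$.
\end{proof}

\end{document}
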